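# A sharp square-root law for the asymptotic error of a relaxed hybrid steepest descent method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study, in Hilbert spaces, the relaxed hybrid steepest descent method of Onjai-uea, Jaiboon and Kumam for a generalized mixed equilibrium problem, a variational inequality and a fixed point problem having a common solution. Their strong convergence theorem can fail when the weights oscillate, and we replace it by an error bound. For vanishing nonsummable weights, and under a mild variation condition on the step sizes, the asymptotic distance to the solution is at most a constant times $\sqrt{\rho+\rho_*}$. Here $\rho$ is the largest asymptotic error of the method on plane rotations, and $\rho_*$ measures low-frequency oscillation of the weights. The term $\rho_*$ can be dropped if the relaxation parameters are at most a constant times the weights. Both $\rho_*$ and the variation condition can be dropped if the nonexpansive mapping is compact. The exponent $1/2$ is optimal, already for Halpern's iteration in the plane.

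## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $S$ is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}(S)$ denotes its set of fixed points. Given a bifunction $F:C\times C\to\mathbb R$, a function $\varphi:C\to\mathbb R\cup\{+\infty\}$ and a mapping $D$, the generalized mixed equilibrium problem asks for $x\in C\cap\operatorname{dom}\varphi$ with
$$F(x,y)+\langle Dx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.$$
Its solution set is written $GMEP(F,\varphi,D)$. For $F=0$ and $\varphi=0$ it is a variational inequality, with solution set $VI(C,D)$.

**Definition 1.1.** A mapping $B:H\to H$ is

1. $\bar\gamma$-strongly monotone if $\langle Bx-By,x-y\rangle\ge\bar\gamma\|x-y\|^2$ for all $x,y$;
2. $\xi$-inverse strongly monotone if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y$;
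3. compact if it maps bounded sets to relatively compact sets.

To approximate $P_{\operatorname{Fix}(S)}u$, Halpern [1] proposed the scheme
$$x_{n+1}=\beta_nu+(1-\beta_n)Sx_n,\qquad \beta_n\to0,\quad \sum\beta_n=\infty.\tag{1.1}$$
Wittmann [2] proved strong convergence when $\sum|\beta_{n+1}-\beta_n|<\infty$, and Xu [3] when $\beta_{n+1}/\beta_n\to1$. No extra condition is needed for averaged or strongly nonexpansive mappings [4, 5], but one is needed in general [6].

Yamada [7] and Marino and Xu [8] replaced the anchor $u$ by steepest descent and viscosity terms, and Jung [9] added a relaxation step. Combining these devices, Onjai-uea, Jaiboon and Kumam [10] introduced the method
$$\begin{cases}u_n=T_{\lambda_n}^{(F,\varphi)}(x_n-\lambda_nDx_n),\\ y_n=\beta_n\gamma f(x_n)+(I-\beta_nA)P_C(Su_n-\alpha_nBSu_n),\\ x_{n+1}=(1-\delta_n)y_n+\delta_nP_C(Sy_n-\alpha_nBSy_n),\end{cases}\tag{1.2}$$
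where $T_\lambda^{(F,\varphi)}$ is the resolvent of Lemma 2.1. Their Theorem 3.1 asserts strong convergence to the point
$$z\in\Theta:=\operatorname{Fix}(S)\cap VI(C,B)\cap GMEP(F,\varphi,D)$$
that satisfies
$$\langle\gamma f(z)-Az,x-z\rangle\le0,\quad\forall x\in\Theta.\tag{1.3}$$
The weights $\beta_n$ are subject there only to the conditions in (1.1). In this generality the assertion is false (Remark 3.5). Step 2 of its proof applies a lemma on the recursion $a_{n+1}\le(1-b_n)a_n+c_n$ after checking $\limsup c_n\le0$ instead of $\limsup c_n/b_n\le0$.

This raises the question of how far from $z$ the iterates can remain. The quantitative results known to us, such as the rates of Lieder [11], He et al. [12] and Dumitru and Leuştean [13], concern regimes in which the iteration converges. In this article we bound $\limsup\|x_n-z\|$ without requiring the weights to vary slowly. The bound is independent of the dimension and depends on $C,S,B,D,F,\varphi$ only through $\|\gamma f(z)-Az\|$. For (1.1) it reads
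$$\limsup_{n\to\infty}\|x_n-z\|\le94\sqrt\rho\,\|u-z\|,$$
where $\rho$ is the largest relative asymptotic error on plane rotations. For affine $S$ the relative error is at most $\rho$. We show that for nonlinear $S$ and suitable weights it is at least $\sqrt\rho/3$.

Several classical ideas enter the proof:

- weak means of orbits (Baillon [14]);
- the affine isometric action on compact limit sets (Dafermos and Slemrod [15]);
- sums over windows, as in stochastic approximation [16];
- the passage to differences of frequencies, as in the Halász–Montgomery method [17];
- projections of Fejér monotone sequences [18, Chapter 5].

## 2. Preliminaries

The following assumptions stand throughout.

- $S:H\to H$ is nonexpansive, and $\Theta\neq\emptyset$.
- $B,D:H\to H$ are inverse strongly monotone with constants $\xi,\xi'>0$.
- $A:H\to H$ is $L$-Lipschitz and $\bar\gamma$-strongly monotone, $f:H\to H$ is $\eta$-Lipschitz, $\gamma>0$, and $\kappa:=\bar\gamma-\gamma\eta>0$. We put $L_0=L+\gamma\eta$.
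- $\varphi$ is proper, convex and lower semicontinuous.
- $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Moreover, $F$ is weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second.
- Either $C$ is bounded, or for all $x\in H$ and $\lambda>0$ there is $y\in C\cap\operatorname{dom}\varphi$ such that $F(w,y)+\varphi(y)+\lambda^{-1}\langle y-w,w-x\rangle<\varphi(w)$ for all $w\in C$ outside a bounded set.

Since $A-\gamma f$ is Lipschitz and strongly monotone, (1.3) has a unique solution $z$.

These assumptions include those of [10]. We define the mappings on $H$ because $y_n$ may leave $C$. If they are given only on $C$, use $SP_C$ and $fP_C$, and extend the nonexpansive mappings $I-2\xi B$ and $I-2\xi'D$ by Kirszbraun's theorem. This changes neither $\Theta$ nor any trajectory that stays in $C$.

**Lemma 2.1** ([19]; see [10, Lemma 2.9]). *For $\lambda>0$ and $x\in H$ there is exactly one $w=T_\lambda^{(F,\varphi)}x\in C\cap\operatorname{dom}\varphi$ such that*
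$$F(w,y)+\varphi(y)-\varphi(w)+\lambda^{-1}\langle y-w,w-x\rangle\ge0,\quad\forall y\in C.$$

Put $R_\lambda=T_\lambda^{(F,\varphi)}(I-\lambda D)$ and $Q_\alpha=P_C(I-\alpha B)$. Their fixed point sets are $GMEP(F,\varphi,D)$ and $VI(C,B)$. Let $K$ be the intersection of these two sets. The next lemma is standard.

**Lemma 2.2.** *For $\lambda,\lambda'\in(0,2\xi')$ and $x,x'\in H$,*
$$\|R_\lambda x-R_\lambda x'\|^2\le\|x-x'\|^2-\Big(1-\frac\lambda{2\xi'}\Big)\|(I-R_\lambda)x-(I-R_\lambda)x'\|^2,$$
$$\|R_\lambda x-R_{\lambda'}x\|\le|1-\lambda'/\lambda|\,\|x-R_\lambda x\|.$$
*The same inequalities hold for $Q_\alpha$, with $\xi$ in place of $\xi'$.*

*Proof.* Let $w=R_\lambda x$ and $w'=R_{\lambda'}x'$. Adding their defining inequalities gives
$$\big\langle (x-w)/\lambda-(x'-w')/\lambda'-(Dx-Dx'),\,w-w'\big\rangle\ge0.$$
For $x=x'$ this yields the second claim. For $\lambda=\lambda'$, put $d=(x-w)-(x'-w')$. Then
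$$\langle d,w-w'\rangle\ge\lambda\xi'\|Dx-Dx'\|^2-\lambda\|Dx-Dx'\|\|d\|\ge-\lambda\|d\|^2/(4\xi').$$
Expanding $\|x-x'\|^2=\|w-w'+d\|^2$ gives the first claim. The case $F=0$, $\varphi=0$ covers $Q_\alpha$. □

Let $\beta_n,\delta_n\in[0,1]$, and let $\mathbb T$ be the unit circle. For $\zeta\in\mathbb T\setminus\{1\}$ define
$$\omega_n(\zeta)=\zeta(1-\delta_{n-1}+\delta_{n-1}\zeta),\qquad \ell_1=\beta_1,\qquad \ell_n=\beta_n+(1-\beta_n)\omega_n\ell_{n-1}.$$
Thus $\ell_n(\zeta)$ is the sequence $y_n$ of (1.2) for the test problem $H=C=\mathbb C$, $Sx=\zeta x$, $A=I$, $\gamma f\equiv1$, $x_1=0$, with $B,D,F,\varphi$ all zero. The solution of this problem is $z=0$.

A *window* is a finite interval $I\subset\mathbb N$ with $\sum_{k\in I}\beta_k\le1$, and $I\to\infty$ means $\min I\to\infty$. For finite $G\subset\mathbb N$ write $\hat\beta_G(\zeta)=\sum_{k\in G}\beta_k\zeta^k$. With $I$ running over windows, set
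$$\rho=\sup_{\zeta\ne1}\ \limsup_{n\to\infty}|\ell_n(\zeta)|,\qquad \rho_*=\limsup_{\zeta\to1,\ \zeta\ne1}\ \limsup_{I\to\infty}|\hat\beta_I(\zeta)|.$$
Both numbers lie in $[0,1]$ and depend only on $\{\beta_n\}$ and $\{\delta_n\}$.

**Lemma 2.3.**

(i) *For each $\zeta\ne1$, as the window $(m,n]$ tends to infinity,*
$$\limsup\Big|\sum_{m<k\le n}\beta_k\,\omega_{m+1}(\zeta)\cdots\omega_k(\zeta)\Big|\le5\rho.$$

(ii) *If the sums $\sum_{k\in I}\delta_k$ over windows are bounded, then $\rho_*\le3\rho$.*

*Proof.* (i) Put $\pi_m=1$ and $\pi_k=\omega_k\pi_{k-1}$. The conjugate of the recursion gives
$$\beta_k\pi_k=\bar\ell_k\pi_k-\bar\ell_{k-1}\pi_{k-1}+(1-|\omega_k|^2+\beta_k|\omega_k|^2)\bar\ell_{k-1}\pi_{k-1}.$$
Sum over $k$ and use $(1-|\omega_k|^2)|\pi_{k-1}|\le2(|\pi_{k-1}|-|\pi_k|)$.

(ii) The number $\beta_k\zeta^{-k}$ differs from $\zeta^{-k}\ell_k-\zeta^{1-k}\ell_{k-1}$ by at most $(\beta_k+\delta_{k-1}|1-\zeta|)|\ell_{k-1}|$. Sum over a window $I$, let $I\to\infty$, and then let $\zeta\to1$. □

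**Lemma 2.4.** *Let $\mu$ be a finite nonatomic measure on $\mathbb T$ and let $I_N\to\infty$ be windows. For each $N$, let $G_1,\dots,G_M$ be disjoint subsets of $I_N$, where $M$ is fixed. Then*
$$\limsup_{N\to\infty}\sum_{i=1}^M\|\hat\beta_{G_i}\|_{L^2(\mu)}\le\sqrt{\rho_*\,\mu(\mathbb T)}.$$

*Proof.* Put $\tau_i=\sum_{k\in G_i}\beta_k$ and discard the sets with $\tau_i=0$. The vector $X(\zeta)=(\hat\beta_{G_i}(\zeta)/\sqrt{\tau_i})_i$ has norm at most one. By the Cauchy–Schwarz inequality, the square of the sum in the lemma is at most $\int\|X\|^2d\mu$.

Fix $t>0$. Partition $\mathbb T$ into Borel sets $\Omega$ such that $\Omega$ and $X(\Omega)$ have diameter at most $t$. This can be done with at most $M'$ sets, where $M'$ is independent of $N$. If $\mu(\Omega)>0$ and $\nu$ is the normalized restriction of $\mu$ to $\Omega$, then
$$\int\|X\|^2d\nu-t^2\le\Big\|\int X\,d\nu\Big\|^2\le\sum_{k\in I_N}\beta_k\Big|\int\zeta^kd\nu\Big|^2=\iint\hat\beta_{I_N}(\zeta/\zeta')\,d\nu(\zeta)\,d\nu(\zeta').$$
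Define
$$\rho_t=\sup_{0<|\zeta-1|\le t}\limsup_{I\to\infty}|\hat\beta_I(\zeta)|,\qquad e_N=\iint_{|\zeta-\zeta'|\le t}\big(|\hat\beta_{I_N}(\zeta/\zeta')|-\rho_t\big)_+d\mu\,d\mu.$$
The diagonal is $\mu\otimes\mu$-null, so $e_N\to0$ by dominated convergence. The part of this integral over $\Omega\times\Omega$ is at most $\min\{\mu(\Omega)^2,e_N\}\le\mu(\Omega)\sqrt{e_N}$. Summing over $\Omega$, we get
$$\int\|X\|^2d\mu\le(t^2+\rho_t)\mu(\mathbb T)+M'\sqrt{e_N}.$$
Let $N\to\infty$ and then $t\to0$. □

From here to the end of the proof of Theorem 3.1 we translate the data so that $z=0$. Call a bounded sequence $(v_j)_{j\in\mathbb Z}$ in $K$ a *weak orbit* if
$$\|Sx-v_{j+1}\|^2-\|v_{j+1}\|^2\le\|x-v_j\|^2-\|v_j\|^2,\quad\forall x\in H,\ j\in\mathbb Z,\tag{2.1}$$
or, equivalently,
$$\langle x,v_j\rangle\le\langle Sx,v_{j+1}\rangle+\tfrac12(\|x\|^2-\|Sx\|^2).\tag{2.2}$$
Weak orbits form a convex, shift-invariant, uniformly closed set containing $0$. Since $Q_\alpha$ and $R_\lambda$ are nonexpansive and fix $K$, (2.1) and (2.2) remain true with $Q_\alpha SR_\lambda$ in place of $S$.

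A sequence is *almost periodic* if its shifts are relatively compact in the supremum norm. Let $\mathcal K$ be the set of values $v_0$ of almost periodic weak orbits, let $H_0$ be its closed linear span, and let $P$ be the orthogonal projection onto $H_0$.

We use the mean ergodic theorem and the following classical splitting [20, Chapter 2]. For an orthogonal operator, every vector is a sum $\chi'+\chi''$, where $\chi'$ has an almost periodic orbit and $\chi''$ has a nonatomic spectral measure. The vectors with relatively compact orbits are those in the closed span of the complex eigenvectors. The inner products of the orbit of $\chi''$ with any fixed vector tend to zero in density, in both time directions.

**Lemma 2.5.**

(i) *The set $\mathcal K$ is closed and convex. There is an orthogonal operator $U$ on $H_0$, with relatively compact orbits, such that $U\mathcal K=\mathcal K$ and $S=U$ on $\mathcal K$. For $p\in\mathcal K$, the projection $\bar p$ of $p$ onto $\operatorname{Fix}(U)$ lies in $\Theta$.*

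(ii) *Suppose that a weak orbit has the form $v_j=\Lambda Y^j\chi$, where $Y$ is an orthogonal operator on some Hilbert space and $\Lambda$ is bounded and linear. Then $p=Pv_0\in\mathcal K$, and*
$$v_j=U^jp+v_j'',\qquad v_j''=\Lambda Y^j\chi''\perp H_0.$$
*The averages of $h$ consecutive terms of $(v_j)$, and of $(U^jp)$, tend uniformly to $\bar p$ as $h\to\infty$.*

*Proof.* (i) Taking $x=v_j$ in (2.1) gives
$$\|Sv_j-v_{j+1}\|^2\le\|v_{j+1}\|^2-\|v_j\|^2.$$
A monotone almost periodic sequence is constant. Hence an almost periodic weak orbit has constant norm and satisfies $Sv_j=v_{j+1}$. For two such orbits, (2.2) shows that $\langle v_j,v_j'\rangle$ is nondecreasing, so it is constant too.

Therefore $v_0\mapsto v_1$ extends to an orthogonal operator $U$ on $H_0$ with relatively compact orbits. Closedness and convexity of $\mathcal K$ follow from the corresponding properties of weak orbits. The mean ergodic theorem gives $\bar p\in\mathcal K\cap\operatorname{Fix}(U)\subset\Theta$.

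(ii) For $t>0$, the set of $i$ with $\|Y^i\chi'-\chi'\|\le t$ has bounded gaps. The averages of $Y^i\chi''$ over its elements in $[1,n]$ tend to zero in norm, because $\langle Y^i\chi'',\chi''\rangle\to0$ in density. Thus $\chi'$ lies in the closed convex hull of the orbit of $\chi$. It follows that $(\Lambda Y^j\chi')$ is an almost periodic weak orbit, say $(U^jp)$.

For $q\in\mathcal K$, the sequence
$$\langle U^jq,v_j''\rangle=\langle U^jq,v_j\rangle-\langle q,p\rangle$$
is nondecreasing by (2.2). It tends to zero in density in both directions, since the orbit of $q$ is relatively compact. So it vanishes, and $v_j''\perp H_0$. The last assertion follows from the mean ergodic theorem for $U$ and $Y$. □

## 3. Main results

**Theorem 3.1.** *Under the assumptions of Section 2, let $\{x_n\}$ be generated by (1.2) from any $x_1\in H$, and let $z$ solve (1.3). Put $\theta_n=|\alpha_{n+1}-\alpha_n|+|\lambda_{n+1}-\lambda_n|$ and assume:*

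(C1) *$\beta_n\in[0,1]$, $\beta_n\to0$ and $\sum\beta_n=\infty$;*

(C2) *$\delta_n\ge0$ and $\sup_n\delta_n<1$;*

(C3) *$\{\alpha_n\}$ and $\{\lambda_n\}$ lie in compact subsets of $(0,2\xi)$ and $(0,2\xi')$, respectively;*

(C4) *there is a null sequence $b_n\ge\beta_n$ such that $\sum_{k\in I}(|b_{k+1}-b_k|+b_k^2\theta_k^2)\to0$ as the window $I$ tends to infinity.*

*Then*
$$\limsup_{n\to\infty}\|x_n-z\|\le C_0\sqrt{\rho+\rho_*}\;\|\gamma f(z)-Az\|,\qquad C_0=\frac{36+12\sqrt{6+8L_0}}{1-e^{-2\kappa}}.\tag{3.1}$$
*If $S$ is compact, in particular if $\dim H<\infty$, then (C4) is not needed and $\rho_*$ may be replaced by $0$.*

Condition (C4) holds for all weights satisfying (C1) if $\sum\theta_n^2<\infty$: take $b_n=\sup_{k\ge n}\beta_k$. It holds for all step sizes satisfying (C3) if $\beta_n=O(n^{-s})$ for some $s>1/2$: take $b_n$ to be a multiple of $n^{-s}$.

*Proof.* Recall that $z=0$. Put
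$$a=\gamma f(0)-A0,\quad V_n=Q_{\alpha_n}SR_{\lambda_n},\quad z_n=V_nx_n,\quad w_n=Q_{\alpha_n}Sy_n,\quad g_n=\gamma f(x_n)-Az_n.$$
For $n\ge2$ the scheme reads
$$y_n=T_ny_{n-1}+\beta_ng_n,\qquad T_n=V_n\big((1-\delta_{n-1})I+\delta_{n-1}Q_{\alpha_{n-1}}S\big),\tag{3.2}$$
and $T_n$ is nonexpansive. Constants implied by $\lesssim$ and $O(\cdot)$ may depend on the data and on fixed auxiliary objects, but not on running indices. None of them enters (3.1). The proof has seven steps.

**Step 1. Reduction to sums over windows.**

Let $0<\kappa'<\kappa$. The mapping $I-\beta_nA$ has Lipschitz constant at most $(1-2\bar\gamma\beta_n+L^2\beta_n^2)^{1/2}$. Hence, for large $n$,
$$\|y_n-\beta_na\|\le(1-\kappa'\beta_n)\|x_n\|,\qquad\|x_{n+1}\|\le\|y_n\|.$$
All the sequences above are therefore bounded, and $r:=\limsup\|x_n\|=\limsup\|y_n\|$. Moreover,
$$\|y_n\|^2\le(1-\kappa'\beta_n)^2\|y_{n-1}\|^2+2\beta_n\langle a,y_n\rangle.$$
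Iterate this over windows whose total weight tends to $1$ and at whose right ends $\|y_n\|\to r$. The terms $\beta_k\langle a,y_k\rangle$ acquire coefficients that increase to $1$. Their weighted sum is thus a convex combination of sums over terminal subwindows. Letting $\kappa'\to\kappa$, we obtain
$$(1-e^{-2\kappa})r^2\le2\mathcal E,\qquad\mathcal E:=\limsup_{I\to\infty}\sum_{k\in I}\beta_k\langle a,y_k\rangle.\tag{3.3}$$

Fix windows $I_N\to\infty$ realizing $\mathcal E$, and a free ultrafilter on $\mathbb N$. For a bounded array $c_k$, which may depend on $N$, put
$$E[c_k]=\lim_N\sum_{k\in I_N}\beta_kc_k.$$
The limit is taken along the ultrafilter, and in the weak topology for vectors. Thus $\mathcal E=E\langle a,y_k\rangle$. We may assume $E[1]>0$, since otherwise $r=0$.

**Step 2. Residual estimates.**

For $q\in\Theta$ put
$$\varepsilon_n(q)=\|y_{n-1}-q\|^2-\|y_n-q\|^2+M_q\beta_n.$$
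If $M_q$ is large enough, then Lemma 2.2, (C2), (C3) and the identity for the squared norm of a convex combination give
$$\beta_n+\|x_n-u_n\|^2+\|Su_n-z_n\|^2+\delta_{n-1}\big(\|y_{n-1}-w_{n-1}\|^2+\|Sy_{n-1}-w_{n-1}\|^2\big)\lesssim\varepsilon_n(q).$$
In particular,
$$\big|\|y_n-q\|^2-\|y_{n-1}-q\|^2\big|\lesssim\varepsilon_n(q).\tag{3.4}$$
For fixed $j\in\mathbb Z$, the sums of $\varepsilon_n(q)$ over $I_N+j$ are bounded, by telescoping. Since $\beta_n\to0$,
$$E[\varepsilon_{k+j}(q)]=E\big[\varepsilon_{k+j}(q)^{1/2}\big]=0.\tag{3.5}$$

Write $\varepsilon_n=\varepsilon_n(0)$, $R=R_{\lambda_1}$ and $Q=Q_{\alpha_1}$, and consider the Lipschitz function
$$\operatorname{res}(x)=\|x-Rx\|+\|Sx-QSx\|.$$
By Lemma 2.2, uniformly in $l$ and $x$,
$$\|V_lx-Sx\|\lesssim\operatorname{res}(x),\qquad\|V_{l+1}x-V_lx\|\lesssim\theta_l\operatorname{res}(x).\tag{3.6}$$
The same lemma gives $\operatorname{res}(x_n)\lesssim\|x_n-u_n\|+\|Su_n-z_n\|$. Since $x_n-y_{n-1}=\delta_{n-1}(w_{n-1}-y_{n-1})$, we conclude that
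$$\|y_n-V_ny_{n-1}\|\lesssim\varepsilon_n+\sqrt{\delta_{n-1}\varepsilon_n},\qquad\delta_{n-1}\|y_{n-1}-Sy_{n-1}\|^2\lesssim\varepsilon_n,\tag{3.7}$$
$$\operatorname{res}(y_{n-1})+\|y_n-Sy_{n-1}\|+\|y_n-Qy_n\|\lesssim\sqrt{\varepsilon_n}.\tag{3.8}$$

**Step 3. The kernel $E\langle y_{k+i},y_{k+j}\rangle$ depends only on $i-j$.**

By (3.4) and (3.5), $E\|y_{k+j}\|^2$ is independent of $j$. It suffices to prove the same for $E\|y_{k+j}-y_{k+j+h}\|^2$, with $h\ge1$ fixed.

Put $d_n=\|y_n-V_{n+1}^hy_n\|$ and $\tilde\varepsilon_n=\varepsilon_{n+1}+\dots+\varepsilon_{n+h}$. From (3.6) and (3.8), uniformly in $l$,
$$\|V_l^iy_n-y_{n+i}\|\lesssim\sqrt{\tilde\varepsilon_n}\quad(0\le i\le h),\qquad\operatorname{res}(V_l^iy_n)\lesssim\sqrt{\tilde\varepsilon_n}\quad(0\le i<h).$$
Thus $E[d_{k+j}^2]=E\|y_{k+j}-y_{k+j+h}\|^2$. Replacing the factors $V_{n+1}$ by $V_n$ one at a time, and then using nonexpansiveness, gives
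$$d_n\le d_{n-1}+2\|y_n-V_ny_{n-1}\|+O\big(\theta_n\sqrt{\tilde\varepsilon_n}\big).$$
Also $d_{n-1}\le h\|y_{n-1}-V_ny_{n-1}\|$, so $\delta_{n-1}d_{n-1}^2\lesssim\varepsilon_n$ by (3.6)–(3.8). Squaring the last display and using (3.7), we find $M$ such that
$$c_n:=d_{n-1}^2-d_n^2+M\big(\varepsilon_n+\theta_n\sqrt{\tilde\varepsilon_n}\big)\ge0.$$
Summation by parts and the Cauchy–Schwarz inequality yield
$$\sum_{I_N}\beta_kc_{k+j}\le\sum_{I_N}b_kc_{k+j}\lesssim\max_{I_N}b_k+\sum_{I_N}|b_{k+1}-b_k|+\Big(\sum_{I_N}b_k^2\theta_{k+j}^2\Big)^{1/2}.$$
The right side tends to zero by (C4). Indeed, $b_k^2\theta_{k+j}^2\lesssim b_{k+j}^2\theta_{k+j}^2+|b_k-b_{k+j}|$, and a fixed shift of $I_N$ changes the sum in (C4) by $o(1)$. Hence $E[c_{k+j}]=0$, and (3.5) gives $E[d_{k+j-1}^2]=E[d_{k+j}^2]$.

Suppose instead that $S$ is compact. The functions $\Gamma_i(x,x')=\|S^ix-S^ix'\|^2$ decrease in $i$ and are equi-Lipschitz on bounded sets, so they converge uniformly on compact sets. Since $\Gamma_{i+1}(x,x')=\Gamma_i(Sx,Sx')$, they converge uniformly on bounded sets. By (3.5) and (3.8),
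$$E\|y_{k+j}-y_{k+j+h}\|^2-E\|y_{k+j+1}-y_{k+j+h+1}\|^2=E\big[(\Gamma_i-\Gamma_{i+1})(y_{k+j-i},y_{k+j+h-i})\big].$$
Letting $i\to\infty$ proves the claim without (C4). That condition is not used again.

**Step 4. If $0\le c_k\le1$ and $E[c_k]>0$, then $v_j=E[c_ky_{k+j}]/E[c_k]$ is a weak orbit to which Lemma 2.5(ii) applies.**

Let $E_c$ denote this normalized mean. By (3.4), (3.5) and (3.8), $E_c\|y_{k+j}\|^2$ is independent of $j$, and
$$E_c\|y_{k+j+1}-Sx\|^2\le E_c\|y_{k+j}-x\|^2.$$
Expanding the squares gives (2.2). Likewise $E_c\|y_{k+j}-Rx\|^2\le E_c\|y_{k+j}-x\|^2$, so $\|Rx-v_j\|\le\|x-v_j\|$. Taking $x=v_j$ gives $Rv_j=v_j$, and similarly $Qv_j=v_j$.

By Step 3, the positive semidefinite kernel $E\langle y_{k+i},y_{k+j}\rangle$ equals $\langle Y^i\chi,Y^j\chi\rangle$ for an orthogonal operator $Y$ on a Hilbert space spanned by the vectors $Y^j\chi$. For finitely supported real $(t_j)$,
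$$\Big\|\sum t_jv_j\Big\|^2\le E_c\Big\|\sum t_jy_{k+j}\Big\|^2\le\frac1{E[c_k]}\Big\|\sum t_jY^j\chi\Big\|^2.$$
So $Y^j\chi\mapsto v_j$ extends to a bounded linear mapping, which proves the claim.

From now on $v_j=E[y_{k+j}]$. This is $E[1]\le1$ times a weak orbit of the above kind, so it is again one. Write $v_j=U^jp+v_j''$ as in Lemma 2.5.

**Step 5. We have $\|v_0''\|\le r\sqrt{\rho_*}$, and $v_0''=0$ if $S$ is compact.**

Put $x=y_{k+i}$ in (2.2) and apply $E$. This gives $\langle v_i,v_j\rangle\le\langle v_{i+1},v_{j+1}\rangle$, and the same inequality follows for $v''$. By Herglotz's theorem there is a positive measure $\mu$ such that
$$\langle v_i'',v_j''\rangle\le\lim_{n\to\infty}\langle v_{i+n}'',v_{j+n}''\rangle=\int\zeta^{i-j}d\mu,\qquad\mu(\mathbb T)=\sigma^2:=\sup_j\|v_j''\|^2.$$
Since $v_j''=\Lambda Y^j\chi''$, the measure $\mu$ is at most $\|\Lambda\|^2$ times the spectral measure of $\chi''$. Hence it is nonatomic. The weights being nonnegative, for every finite $G$ and every $l$ we have
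$$\Big\|\sum_{k\in G}\beta_kv_{l-k}''\Big\|\le\|\hat\beta_G\|_{L^2(\mu)}.\tag{3.9}$$

If $S$ is compact, the vectors $v_j=E[Sy_{k+j-1}]$ lie in a compact set, and so do the $v_j''$. They tend weakly to zero in density and their norms are nondecreasing. Thus $\sigma=0$.

In the general case fix $j$ and $t\in(0,1)$. For the rest of this step, $o(1)$ refers to $t\to0$ and is uniform in $N$ and in all running indices.

Pass through $I_N+j$ adding up $\varepsilon_n+\varepsilon_n(\bar p)$. Whenever the sum exceeds $t^2$, delete the current index and start again. What remains is a union of intervals $J$, on each of which the sum is at most $t^2$. The numbers of intervals and of deleted indices are bounded in $N$. In particular, deleted indices contribute nothing to $E$.

Call $l$ *quiet* if $\|y_l-Sy_l\|\le t$. For $n\in J$, let $l=l(n)$ be the first quiet index in $J$ with $l\ge n$, or $\max J$ if there is none. For $n<i\le l$ the index $i-1$ is not quiet, so (3.7) gives $\|y_i-V_iy_{i-1}\|\lesssim\varepsilon_i/t$. Apply (2.2) with $V_i$ in place of $S$, and sum over $i$. For either of the weak orbits $o_m=v_m$ and $o_m=U^mp$, we get
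$$\langle y_n,o_m\rangle\le\langle y_l,o_{m+l-n}\rangle+O(t),\quad\forall m\in\mathbb Z.\tag{3.10}$$

For the second orbit this inequality can be reversed. The sequence
$$\psi(m)=\langle y_l,U^{m+l-n}p\rangle-\langle y_n,U^mp\rangle$$
is at least $-O(t)$. Its Cesàro mean is $\langle y_l-y_n,\bar p\rangle$, which is $O(t^2)$ by (3.4). For $s>0$, the integers $i$ with $\|U^ip-p\|\le s$ have lower density $\tau_s>0$, and they satisfy $\psi(m+i)\ge\psi(m)-O(s)$. Hence $\psi(m)\le O(s)+O(t/\tau_s)$, that is, $\psi(m)\le o(1)$. Combining this with (3.10) for $(v_m)$ gives
$$\langle y_n,v_j''\rangle\le\langle y_l,v_{j+l-n}''\rangle+o(1).\tag{3.11}$$

If $l$ is quiet, then (2.2) gives $\langle y_l,o_m\rangle\le\langle y_l,o_{m+1}\rangle+O(t)$. Average forwards for $(v_m)$ and backwards for $(U^mp)$, using the uniform convergence in Lemma 2.5(ii). We obtain
$$\langle y_l,v_m\rangle\le\langle y_l,\bar p\rangle+o(1),\qquad\langle y_l,U^mp\rangle\ge\langle y_l,\bar p\rangle-o(1).$$
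So the right side of (3.11) is at most $o(1)$ in this case.

The remaining indices $n\in J$ form a set $G_J+j$ with $G_J\subset I_N$, and they share the value $l=\max J$. By (3.9), (3.11) and Lemma 2.4,
$$\|v_j''\|^2=E\langle y_{k+j},v_j''\rangle\le r\limsup_N\sum_J\|\hat\beta_{G_J}\|_{L^2(\mu)}+o(1)\le r\sigma\sqrt{\rho_*}+o(1).$$
Let $t\to0$ and take the supremum over $j$. This gives $\sigma\le r\sqrt{\rho_*}$.

If $S$ is compact, read $\rho_*$ as $0$ from now on.

**Step 6. For each $t>0$ there is a compact convex set $\mathcal K_0\subset\mathcal K$, with $0\in\mathcal K_0=U\mathcal K_0$, such that $p_k=P_{\mathcal K_0}y_k$ satisfies**
$$E\langle a,y_k-p_k\rangle\le\|a\|(r\sqrt{\rho_*}+t).\tag{3.12}$$

By Lemma 2.5(i), every finite subset of $\mathcal K$ lies in a compact convex $U$-invariant subset of $\mathcal K$ containing $0$. Choose $\mathcal K_0$ so that $E[\operatorname{dist}(y_k,\mathcal K_0)^2]$ is within $t^2$ of its infimum over all such sets.

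Partition $\mathcal K_0$ into finitely many pieces of diameter at most $s$, and pick a point $q_i$ in the $i$th piece. Let $c_k^i$ be the indicator that $p_k$ lies in this piece, and put $\tau_i=E[c_k^i]$. Ignore the pieces with $\tau_i=0$. By Step 4 and Lemma 2.5(ii),
$$q_i'=P\big(E[c_k^iy_k]/\tau_i\big)\in\mathcal K.$$
Since $q_i'-q_i\in H_0$,
$$E\big[c_k^i\|y_k-q_i\|^2\big]=E\big[c_k^i\|y_k-q_i'\|^2\big]+\tau_i\|q_i'-q_i\|^2.$$
Sum over $i$, and compare $\mathcal K_0$ with an admissible set containing all the $q_i'$. This yields $\sum\tau_i\|q_i'-q_i\|^2\le t^2+O(s)$. Therefore
$$\|PE[y_k-p_k]\|\le\sum\tau_i\|q_i'-q_i\|+s\le\sqrt{t^2+O(s)}+s.$$
Let $s\to0$. Since $(I-P)E[y_k-p_k]=v_0''$, Step 5 gives (3.12).

**Step 7. Estimate of $E\langle a,p_k\rangle$ and conclusion.**

On $\mathcal K_0$, the mapping $T_k$ coincides with the linear operator $\omega_k(U)$, which maps $\mathcal K_0$ into itself. Put
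$$\Phi_{n,m}=\omega_n(U)\cdots\omega_{m+1}(U),\qquad\Phi_{m,m}=I,\qquad\Delta_{m,n}=\|p_n-\Phi_{n,m}p_m\|.$$
Fix $r'>r$. For large $k$ we have $\|p_k\|,\|y_k\|\le r'$ and $\|g_k-a\|\le L_0r'$. By (3.2), for $k>m$,
$$\|y_k-\Phi_{k,m}p_m\|^2\le\|y_{k-1}-\Phi_{k-1,m}p_m\|^2+2\beta_k\langle g_k,y_k-\Phi_{k,m}p_m\rangle.$$
Sum these inequalities and use the projection inequality $\Delta_{m,n}^2\le\|y_n-\Phi_{n,m}p_m\|^2-\|y_n-p_n\|^2$. For large $m$ this gives
$$\Delta_{m,n}^2\le\|y_m-p_m\|^2-\|y_n-p_n\|^2+2\sum_{m<k\le n}\beta_k\big(\langle a,y_k-p_k\rangle+2L_0r'^2+\|a\|\Delta_{m,k}\big).\tag{3.13}$$

Write $I_N=(m_0,n_0]$, and for $m_0\le n\le n_0$ define
$$\Psi_n=-\|y_n-p_n\|^2+\sum_{m_0<k\le n}\big(2\beta_k\langle a,y_k-p_k\rangle+4L_0r'^2\beta_k+\|a\|^2\beta_k^2\big).$$
The case $m=n-1$ of (3.13) shows that $\Psi_n-\Psi_{n-1}\ge(\Delta_{n-1,n}-\|a\|\beta_n)^2$. So $\Psi$ is nondecreasing. By (3.12),
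$$\lim_N(\Psi_{n_0}-\Psi_{m_0})\le\Psi^*:=(1+4L_0)r'^2+2\|a\|(r\sqrt{\rho_*}+t).$$

Let $h\in(0,1]$. Split $I_N$ into $M=\lceil1/h\rceil\le2/h$ consecutive, possibly empty, blocks $(m_{i-1},m_i]$, with weights $\tau_i\le h+\max_{I_N}\beta_k$. Let $\Delta_i$ be the maximum of $\Delta_{m_{i-1},n}$ for $m_{i-1}\le n\le m_i$. By (3.13) and the monotonicity of $\Psi$,
$$\Delta_i^2\le\Psi_{m_i}-\Psi_{m_{i-1}}+2\|a\|\tau_i\Delta_i.$$
Thus $\Delta_i\le(\Psi_{m_i}-\Psi_{m_{i-1}})^{1/2}+2\|a\|\tau_i$, and
$$\lim_N\sum_{i=1}^M\Delta_i\le\sqrt{2\Psi^*/h}+2\|a\|.\tag{3.14}$$

For $k$ in the $i$th block, $p_k$ is within $\Delta_i$ of the point
$$\tilde p_k=\Phi_{k,m_{i-1}}p_{m_{i-1}}=\sum_{j=0}^{i-1}\Phi_{k,m_j}e_j\in\mathcal K,$$
where $e_0=p_{m_0}$ and $e_j=p_{m_j}-\Phi_{m_j,m_{j-1}}p_{m_{j-1}}$. Note that $\|e_0\|\le r'$ and $\|e_j\|\le\Delta_j$.

Let $\tilde a$ be the projection of $a$ onto $H_0\ominus\operatorname{Fix}(U)$. For $q\in\mathcal K$, (1.3) and Lemma 2.5(i) give
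$$\langle a,q\rangle=\langle\tilde a,q\rangle+\langle a,\bar q\rangle\le\langle\tilde a,q\rangle.$$
Consequently,
$$\sum_{k\in I_N}\beta_k\langle a,\tilde p_k\rangle\le\sum_{j=0}^{M-1}\Big\langle\sum_{m_j<k\le n_0}\beta_k\Phi_{k,m_j}^*\tilde a,\ e_j\Big\rangle.$$
Expand $\tilde a$ in complex eigenvectors of $U$; the eigenvalue $1$ does not occur. By Lemma 2.3(i) and Fatou's lemma, the norm of each inner sum has upper limit at most $5\rho\|a\|$. Together with (3.12) and (3.14), this proves
$$\mathcal E\le\|a\|(r\sqrt{\rho_*}+t)+5\rho\|a\|r'+(5\rho+h)\|a\|\big(\sqrt{2\Psi^*/h}+2\|a\|\big).$$

Let $t\to0$ and $r'\to r$. Take $h=\rho$ if $\rho>0$, and let $h\to0$ otherwise. With $s=\|a\|\sqrt{\rho+\rho_*}$ we arrive at
$$\mathcal E\le6sr+12s^2+6s\sqrt{2(1+4L_0)r^2+4sr}.$$
If $r\le s$, then (3.1) is clear. If $r>s$, then $\mathcal E\le(18+6\sqrt{6+8L_0})\,sr$, and (3.1) follows from (3.3). □

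**Corollary 3.2.** *Assume (C1)–(C4). Suppose that the sums of $\delta_k$ over windows are bounded, as they are when $\delta_n=O(\beta_n)$. Then*
$$\limsup_{n\to\infty}\|x_n-z\|\le2C_0\sqrt\rho\,\|\gamma f(z)-Az\|.$$
*In particular, $x_n\to z$ strongly if $\rho=0$.*

*Proof.* Combine Theorem 3.1 with Lemma 2.3(ii). □

**Corollary 3.3.** *Let $S:C\to C$ be nonexpansive with a fixed point, let $u,x_1\in C$, and put $z=P_{\operatorname{Fix}(S)}u$. Assume only (C1), and compute $\rho$ with $\delta_n=0$. Then the sequence (1.1) satisfies*
$$\limsup_{n\to\infty}\|x_n-z\|\le94\sqrt{\rho+\rho_*}\,\|u-z\|\le188\sqrt\rho\,\|u-z\|.$$
*In fact the left side is at most $94\sqrt\rho\,\|u-z\|$.*

*Proof.* Take $B,D,F,\varphi$ equal to zero, constant step sizes, $A=I$, $\gamma=1$ and $f\equiv u$. Then $\kappa=L_0=1$ and $C_0<94$, while $\rho_*\le3\rho$ by Lemma 2.3(ii). This gives the displayed bounds.

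For the last assertion, put $s=\sqrt\rho\,\|u-z\|$ and keep $\rho$ and $\rho_*$ separate in Step 7. Since $\|a\|\sqrt{\rho_*}\le2s$, that step gives
$$\mathcal E\le7sr+12s^2+6s\sqrt{10r^2+8sr}.$$
If $r>8s$, then $\mathcal E\le(8.5+6\sqrt{11})sr\le29sr$, and (3.3) gives $r\le68s$. In either case $r\le94s$. □

The next theorem shows that the exponent $1/2$ cannot be increased in any of these results.

**Theorem 3.4.** *For every $\rho_0\in(0,1)$ there are weights satisfying (C1), with $\rho=\rho_0$ and $\rho_*=0$ for $\delta_n=0$, and a nonexpansive mapping $S:\mathbb R^2\to\mathbb R^2$ with the following property. For $u=(0,1)$ one has $P_{\operatorname{Fix}(S)}u=0$, and every sequence (1.1) satisfies*
$$\limsup_{n\to\infty}\|x_n\|\ge\tfrac13\sqrt{\rho_0}.$$

*Proof.* Put
$$\tau=2\operatorname{artanh}\rho_0\ge2\rho_0,\qquad s_n=(-1)^{\lfloor(\log n)/(2\tau)\rfloor},\qquad\beta_n=\frac{1+(-1)^ns_n}{2n}.$$
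Then $(-1)^n\beta_n=s_n\beta_n$. Call a maximal interval on which $s_n$ is constant a *phase*. The weights of the phases tend to $\tau$, so (C1) holds.

We first compute $\rho$ and $\rho_*$. The sequence $\ell_n'=\zeta^{-n}\ell_n$ satisfies
$$\ell_n'=(1-\beta_n)\ell_{n-1}'+\beta_n\zeta^{-n}.$$
If $\zeta\ne\pm1$, the series $\sum\beta_n\zeta^{-n}$ converges, because $1/n$ and $s_n/n$ are null sequences of bounded variation. Hence $\rho_*=0$. With $t_n=\sum_{k>n}\beta_k\zeta^{-k}$ we have
$$\ell_n'+t_n=(1-\beta_n)(\ell_{n-1}'+t_{n-1})+\beta_nt_{n-1},$$
so $\ell_n'\to0$. If $\zeta=-1$, then $\ell_n'$ moves monotonically towards $s_n$ during each phase. The values $a_i$ of $s_n\ell_n'$ at the ends of successive phases obey
$$a_{i+1}=1-e^{-\tau}(1+a_i)+o(1).$$
They converge to $\tanh(\tau/2)=\rho_0$. Thus $\rho=\rho_0$.

Now let
$$c=\sqrt{\tau/(2+\tau)},\qquad W=\{(p,q):|q|\le cp\},\qquad J(p,q)=(p,-q),\qquad S=JP_W.$$
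Then $\operatorname{Fix}(S)=[0,\infty)\times\{0\}$ and $P_{\operatorname{Fix}(S)}u=0$. Since $J$ commutes with $P_W$, the points $X_n=J^nx_{n+1}$ satisfy
$$X_n=(1-\beta_n)P_WX_{n-1}+\beta_n(0,s_n).$$
Write $P_WX_n=(p_n,q_n)$. The vector $P_WX_n-X_n$ has nonnegative inner product with $(1,cs_n)\in W$. That is,
$$p_n-(1-\beta_n)p_{n-1}\ge c\beta_n-cs_n\big(q_n-(1-\beta_n)q_{n-1}\big).$$
Let $r'>\limsup\|x_n\|$. Eventually $0\le p_n\le r'$ and $|q_n|\le cr'$. Summing over a phase, we see that $p_n$ increases during it by at least
$$c\tau-r'(\tau+c^2\tau+2c^2)-o(1)=\tau(c-2r')-o(1).$$
Since $\{p_n\}$ is bounded, $r'\ge c/2$. Finally $c^2\ge\rho_0/(1+\rho_0)\ge\rho_0/2$, so $r'\ge\sqrt{\rho_0/8}$. □

**Remark 3.5.** In Theorem 3.4, add $2^{-n}$ to $\beta_n$ and take $\delta_n=2^{-n}$. The distance $d_n$ between the old and new iterates satisfies $d_{n+1}\le(1-\beta_n)d_n+O(2^{-n})$, so it tends to zero. With $C=\mathbb R^2$ and constant step sizes, all hypotheses of [10, Theorem 3.1] hold, while its conclusion fails.

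That conclusion does hold under (C1)–(C3) if $\beta_n=o(\delta_n)$, or if $|\beta_{n+1}-\beta_n|$ is at most $o(\beta_n)$ plus a summable sequence. Indeed, $v_j=E[y_{k+j}]$ is a weak orbit by the first part of Step 4, which does not use Step 3. We have $v_0=v_1$, by (3.7) and (3.8) in the first case and by summation by parts in the second. Then (2.1) gives $v_0\in\Theta$, so $\mathcal E\le0$ in (3.3).

**Remark 3.6.** The square root is a nonlinear effect. Let $S:H\to H$ in (1.1) be affine, and place the origin at $z$. Then $x_{n+1}=\ell_n(S)u+o(1)$. By the Sz.-Nagy unitary dilation theorem, $\|\ell_n(S)u\|^2\le\int|\ell_n|^2d\mu$ for a measure $\mu$ of mass $\|u\|^2$, and $\mu(\{1\})=0$ because $u\perp\operatorname{Fix}(S)$. Hence the asymptotic error is at most $\rho\|u-z\|$.

We do not know whether (C4) and the term $\rho_*$ can be omitted from Theorem 3.1 for noncompact $S$ and arbitrary $\{\delta_n\}$ satisfying (C2).
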